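# Sparse Causal Layers: A Sharp Noise Threshold in Variational Autoencoders with Binary Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

CausalVAE centers a Gaussian latent code at each concept label and asks one causal graph to describe both labels and codes. We determine how well any acyclic causal layer on the codes can do in the worst case, allowing arbitrary mechanisms, extra edges and a different causal order. Suppose that $n$ labels in $\{\pm1\}$ form a Bayesian network with Markov blankets of size at most $D$, and that the codes have conditional variance $\sigma^2=1/(2\kappa\ln D)$. For large $D$ there is a sharp threshold at $\kappa=1$. If $\kappa>1$, then $k=D^r$ parents per code give Kullback–Leibler error $O(k^{-(\kappa-1)}\ln k)$ per concept. For each fixed $r$ and large $D$, this is optimal up to the logarithm and a factor $D^{3\kappa}$. If $\kappa<1$, some networks force a constant error per concept on every graph with at most $cn^2$ edges, where $c>0$ does not depend on $n$. For every fixed variance, including the unit variance of CausalVAE, the quadratic bound also holds for some logistic networks with bounded weights and bounded blankets.

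## 1. Introduction

Causal representation learning looks for latent codes that correspond to concepts and obey a structural causal model (SCM). CausalVAE, due to Yang et al. [1], obtains the correspondence from labels. Given the label vector $\mathbf u$, its code has prior $\mathbf z\sim\mathcal N(\mathbf u,\mathbf I)$. A single adjacency matrix is then constrained to explain both $\mathbf u$ and $\mathbf z$ [1, Eqs. 7, 11, 12]. The Causal Layer is linear, and the authors name a general nonlinear SCM as the preferable alternative.

Consider a toy example in which smiling causes an open mouth and narrowed eyes. Given the smile label, the two effects are independent. Given only the noisy smile code, the mouth still carries information about the smile, and hence about the eyes. The codes therefore need an edge that the labels do not. With three concepts this is harmless. With many concepts, the question is whether a few extra parents per code still repair the fit.

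We show that the answer depends on how the blanket size $D$ compares with $e^{1/(2\sigma^2)}$. All our results concern binary labels, and the lower bounds are worst-case. There are three contributions.

1. We locate the threshold at $\sigma^2=(1+o(1))/(2\ln D)$. Below it, an in-degree independent of $n$ achieves any prescribed error per concept. Above it, a constant fraction of all possible edges can be necessary.
2. Below the threshold, we find the optimal exponent of the error for in-degree $D^r$, letting first $D$ and then $r$ grow.
3. We show that logistic label mechanisms do not remove the obstruction. At every fixed noise level, some logistic networks with bounded blankets need quadratically many edges on their codes.

## 2. Related Works

We review work on noisy versions of graphical models and then credit the tools used in the proofs.

### 2.1 Label-Conditioned Representations & Measurement Error

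The conditional prior of CausalVAE follows iVAE [2]. Later variants place an SCM prior directly on the codes [3], or replace the conditional prior by an alignment loss [4]. Their theory concerns recovery of the representation and of the graph. We ask how complex a graph the recovered representation needs.

It is well known that measurement error destroys conditional independences [5, 6]. Labouriau [7] reports a noisy tree model whose Markov graph is numerically complete. These observations concern exact independence, and leave open whether the additional edges can be dropped at small cost.

### 2.2 Locality of Noisy Distributions

The closest positive results concern the decay of conditional mutual information. Hu et al. [8] relate this decay to local denoising. Zhang and Gopalakrishnan [9, Theorem 6] prove it for classical Gibbs distributions under weak noise, with a threshold depending on the graph and the temperature. Yang, Kim, Vijay and Lee [10] prove it for quantum LDPC code states by counting error clusters. The existence of a weak-noise regime is thus known. Our Theorem 2 gives an explicit condition, uniform over all binary networks with a given blanket size. Our lower bounds show that both its threshold and its exponent are asymptotically optimal.

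On the negative side, noise can destroy the Gibbs property [11] and create long-range conditional mutual information [12]. Failure of correlation decay also defeats masked diffusion samplers with bounded windows [13]. These results measure locality in the original graph. Our lower bounds allow any order and any choice of parents, and above the threshold they allow linearly many parents per node. We know of no earlier sharp threshold or matching rate for this problem.

The proofs use van den Berg's disagreement argument [14] and the expanders of Sipser and Spielman [15]. The erasure decomposition of a channel, the role of the Bhattacharyya parameter, and the gap between local and global decoding all come from coding theory [16]. The idea of hiding intermediate gates with private randomness comes from private circuits [17].

## 3. Causal Layers on Label-Conditioned Codes

### 3.1 From Labels to Codes

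Let $\mathbf u\in\{\pm1\}^n$ be a Bayesian network. Its *moral graph* joins each node to its parents, its children and its children's other parents. These neighbors form the node's Markov blanket. We call $\mathbf u$ a *$D$-network* if every blanket has at most $D$ members. The conditional probability tables are arbitrary.

The codes are

$$z_i=u_i+\sigma\xi_i,\qquad \xi_i\overset{\text{iid}}{\sim}\mathcal N(0,1),\tag{1}$$

with noise independent of the labels. The model in [1, Eq. 7] has $\sigma=1$. We write $P$ for the law of $\mathbf z$.

Let $\phi_\pm$ be the densities of $\mathcal N(\pm1,\sigma^2)$. We use the constants

$$B=\int\sqrt{\phi_+\phi_-}=e^{-1/(2\sigma^2)},\qquad p=\Pr(\operatorname{sign}z_i\ne u_i)=\tfrac12\int\min(\phi_+,\phi_-).$$

Information is measured in nats, $h$ is differential entropy, and $H_2$ is binary entropy. Let $C$ be the value of $I(u_i;z_i)$ for a uniform label. This is its largest possible value, and Fano's inequality gives $C\ge\ln2-H_2(p)>0$.

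### 3.2 General Causal Layers

A *causal layer* on a directed acyclic graph (DAG) $G$ is any density

$$Q(\mathbf z)=\prod_{i=1}^n q_i(z_i\mid \mathbf z_{\mathrm{pa}(i)}).\tag{2}$$

This includes the linear SCM and the masked nonlinear SCM of [1, Eqs. 1, 2]. The graph $G$ need not resemble the label graph. From now on, $\mathrm{pa}(i)$ denotes the parents of $i$ in $G$, and $\mathrm{pre}(i)$ denotes its predecessors in a topological order of $G$.

## 4. The Fitting Gap

The best likelihood loss available on $G$, relative to the true law, is

$$\Delta(G)=\min_{Q\text{ of the form (2)}}\mathrm{KL}(P\,\|\,Q).$$

Passing both laws through an injective noiseless decoder leaves this quantity unchanged. It has the following standard expressions, which go back to Chow and Liu [18] for trees.

**Proposition 1.** *For every DAG $G$,*

$$\Delta(G)=\sum_i I(z_i;\mathbf z_{\mathrm{pre}(i)}\mid\mathbf z_{\mathrm{pa}(i)})=\sum_i h(z_i\mid\mathbf z_{\mathrm{pa}(i)})-h(\mathbf z),\tag{3}$$

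$$\Delta(G)=\sum_i\big[I(u_i;z_i)-I(z_i;\mathbf z_{\mathrm{pa}(i)})\big]-I(\mathbf u;\mathbf z).\tag{4}$$

One might hope that the encoder can find different codes with a smaller gap. The factorized conditional prior prevents this.

**Proposition 2.** *Suppose that $\mathbf u$ has full support. Let $\tilde{\mathbf z}=\psi(\mathbf z)$ for a diffeomorphism $\psi$, and suppose that $\tilde{\mathbf z}$ has a conditional density of the form $\prod_i\tilde p_i(\tilde z_i\mid u_i)$. Then $\tilde{\mathbf z}$ and $\mathbf z$ have the same gap on every DAG.*

Both propositions are proved in Appendix A.

## 5. Sparsity Analysis

**Definition 1.** The worst-case error per concept at average in-degree $k$ is

$$\mathcal E(D,\sigma,k)=\sup_{n}\ \sup_{D\text{-networks on }n\text{ nodes}}\ \min_{G:\,|E(G)|\le kn}\frac{\Delta(G)}n.$$

**Theorem 1.** *Fix $\kappa>0$ and let $\sigma^2=1/(2\kappa\ln D)$.*

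1. *Let $\kappa>1$, let $r\ge1$ be an integer, and put $k=D^r$. For all $D\ge D_0(\kappa,r)$,*
$$D^{-3\kappa}\,k^{-(\kappa-1)}\ \le\ \mathcal E(D,\sigma,k)\ \le\ \big(1+(\kappa-1)\ln k\big)\,k^{-(\kappa-1)}.$$
2. *Let $\kappa<1$. For every $D\ge D_0(\kappa)$ there are $c>0$ and arbitrarily large $D$-networks such that $\Delta(G)\ge cn$ for every DAG with at most $cn^2$ edges.*

The factor $D^{3\kappa}$ does not depend on $r$, so $\kappa-1$ is the optimal exponent. The upper bound is a special case of the next result, which needs no asymptotics.

**Theorem 2.** *Let $D\ge2$ and $\rho=(D-1)e^{-1/(2\sigma^2)}<1$. For every $D$-network and every integer $r\ge1$, there is a DAG $G$ with in-degrees at most $D^r$ such that*

$$\Delta(G)\le n\rho^r\ln(e/\rho^r).$$

*The graph $G$ contains the label graph and does not depend on the probability tables.*

For $\sigma^2=1$, the condition permits only $D\le2$. For $\sigma^2=0.1$, it permits $D\le149$. Theorem 2 is proved in Appendix B and Theorem 1 in Appendix D.

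## 6. Constructions

### 6.1 Parity Labels

The first construction has two layers. The roots are independent fair signs, and each effect is a product of roots.

**Theorem 3.**

1. *There are absolute constants $K_0,\sigma_0>0$ with the following property. For each $\sigma\le\sigma_0$, there are $D\le K_0\sigma^{-7}e^{1/(2\sigma^2)}$, $c>0$ and arbitrarily large $D$-networks such that $\Delta(G)\ge cn$ for every DAG with at most $cn^2$ edges.*
2. *For all $\sigma,\varepsilon>0$, there are $D$, $c>0$ and arbitrarily large $D$-networks such that $\Delta(G)\ge(1-\varepsilon)Cn$ for every DAG with at most $cn^2$ edges.*

By (4), the empty graph always has gap at most $Cn$. In part 2, therefore, $cn^2$ edges are barely better than none.

Let $D_*(\sigma)$ be the least $D$ for which $\mathcal E(D,\sigma,k)$ does not tend to zero as $k\to\infty$. For $\sigma\le\sigma_0$, Theorems 2 and 3 give

$$1+e^{1/(2\sigma^2)}\ \le\ D_*(\sigma)\ \le\ K_0\sigma^{-7}e^{1/(2\sigma^2)}.$$

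Theorem 3 is proved in Appendix C.

For fixed $n$ there are finitely many DAGs, and their gaps are continuous in the probability tables. Our lower-bound proofs have slack, so all the examples can be perturbed to have full support. Proposition 2 then applies to them.

### 6.2 Logistic Labels

CausalVAE fits the labels through a logistic link, which cannot express a parity in one step. Call a network *logistic* if each label equals $1$, given its parents, with probability

$$\big(1+e^{-(\mathbf A^T\mathbf u)_i}\big)^{-1},$$

where $\mathbf A$ is its weighted adjacency matrix. No intercepts are allowed.

Several logistic layers can approximate a parity, but the intermediate gates then have codes of their own, which reveal information about the inputs. We make this leakage arbitrarily small.

**Theorem 4.** *For every $\sigma>0$, there are constants $D$, $A_{\max}$, $c>0$ and arbitrarily large logistic $D$-networks with $|A_{ij}|\le A_{\max}$ such that $\Delta(G)\ge cn$ for every DAG with at most $cn^2$ edges.*

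The proof is in Appendix E.

## 7. Conclusion

For binary labels and large blanket size $D$, sparse causal layers can approximate the codes of all $D$-networks only up to variance $(1+o(1))/(2\ln D)$. Beyond it, neither richer mechanisms nor a better causal order help in the worst case. The labels themselves remain sparse, so a model can avoid the obstruction by placing its SCM before the noise in (1).

The results do not address the four-concept experiments of [1]. Three questions remain: the factor $\sigma^{-7}$ in the bounds on $D_*$, the exact exponent for fixed $D$, and the threshold within the logistic class.

---

# Supplementary Material

## A. Proofs of Propositions 1 and 2

**Proposition 1.** For any law with a density, the chain rule gives

$$\mathrm{KL}(P\|Q)=\sum_iI(z_i;\mathbf z_{\mathrm{pre}(i)}\mid\mathbf z_{\mathrm{pa}(i)})+\sum_i\mathbb E\,\mathrm{KL}\big(P_{z_i\mid\mathbf z_{\mathrm{pa}(i)}}\,\|\,q_i\big).$$

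The last sum vanishes when the $q_i$ are the true conditionals. This proves (3). Substituting $h(\mathbf z)=I(\mathbf u;\mathbf z)+\sum_ih(z_i\mid u_i)$ gives (4). ∎

**Proposition 2.** Take two label vectors that differ only at $i$. Computing their likelihood ratio in both coordinate systems gives

$$e^{2z_i/\sigma^2}=\tilde p_i(\tilde z_i\mid1)/\tilde p_i(\tilde z_i\mid-1)\quad\text{almost surely}.$$

Thus $z_i$ is a function of $\tilde z_i$ and is sufficient for $u_i$. In particular, the law of $\tilde z_i$ given $(z_i,u_i)$ does not depend on $u_i$.

The pairs $(z_i,\tilde z_i)$ are independent given $\mathbf u$. Each of $\mathbf z$ and $\tilde{\mathbf z}$ is therefore obtained from the other through independent coordinatewise channels. Data processing gives $I(\tilde z_i;\tilde{\mathbf z}_S)=I(z_i;\mathbf z_S)\le\ln2$ whenever $i\notin S$. The conditional mutual informations in (3) are differences of such quantities, so the gaps agree. ∎

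## B. Proof of Theorem 2

**Sketch of proof.** A distant label can influence $u_i$ only if two posterior samples disagree along a path leading to it. Each node on the path costs a factor $B$.

**Details.**

**Lemma 1.** *Let $\mathbf u$ have any law, and let $\mathbf u'$ be a conditionally independent copy of $\mathbf u$ given $\mathbf z_S$. For nonempty $T\subseteq S$,*

$$\Pr(\mathbf u'_T=-\mathbf u_T)\le B^{|T|}/2.$$

*Proof.* Condition on $\mathbf z_{S\setminus T}$, and let $\pi$ be the resulting law of $\mathbf u_T$. Let $f_a$ be the density of $\mathbf z_T$ given $\mathbf u_T=a$. The conditional probability is

$$\sum_a\int\frac{\pi(a)f_a\,\pi(-a)f_{-a}}{\sum_b\pi(b)f_b}\le\frac12\sum_a\sqrt{\pi(a)\pi(-a)}\int\sqrt{f_af_{-a}}\le\frac{B^{|T|}}2.$$

The first step keeps only $b=\pm a$ in the denominator and applies AM–GM. The second uses Cauchy–Schwarz on the sum. ∎

Number the nodes in a topological order of the label graph and fix $i$. The law of $(u_1,\dots,u_i)$ is the product of the first $i$ probability tables. It therefore factorizes over cliques of the moral graph restricted to $\{1,\dots,i\}$.

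In this restricted graph, let $S$ be the nodes at distance $1,\dots,r$ from $i$, and let $\partial$ be those at distance exactly $r$. Set $\mathrm{pa}(i)=S$. Then $|S|\le D\sum_{t=0}^{r-1}(D-1)^t\le D^r$. Since $\partial$ separates the nearer nodes from the farther ones,

$$I(z_i;\mathbf z_{\mathrm{pre}(i)}\mid\mathbf z_S)\le I(u_i;\mathbf z_{\mathrm{pre}(i)}\mid\mathbf z_S)\le I(u_i;\mathbf u_\partial\mid\mathbf z_S).\tag{5}$$

Take $\mathbf u'$ as in Lemma 1. Let $\mathcal K$ be the component of $i$ in $\{j\le i:u_j\ne u'_j\}$, with $\mathcal K=\emptyset$ if $u_i=u_i'$. Let $\mathcal A$ be the event that $\mathcal K$ meets $\partial$. On $\mathcal A$, the samples disagree along some self-avoiding path of $r$ steps from $i$. The $r$ nodes after $i$ lie in $S$, so Lemma 1 gives

$$\Pr(\mathcal A)\le D(D-1)^{r-1}B^r/2\le\rho^r.$$

Given $\mathbf z_S$, the first $i$ labels still factorize over cliques. A clique that meets $\mathcal K$ has all its disagreements in $\mathcal K$. Exchanging the two samples on $\mathcal K$ is therefore an involution that preserves their joint conditional law. Outside $\mathcal A$, it exchanges $u_i$ and $u_i'$ and fixes $(\mathbf u_\partial,\mathbf u'_\partial)$.

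Put $a=\Pr(u_i=1\mid\mathbf u_\partial,\mathbf z_S)$, define $a'$ likewise for $\mathbf u'$, and put $\bar a=\Pr(u_i=1\mid\mathbf z_S)$. The involution shows that

$$|a-a'|\le\Pr(\mathcal A\mid\mathbf u_\partial,\mathbf u'_\partial,\mathbf z_S).$$

Jensen's inequality then gives $\mathbb E|a-\bar a|\le\mathbb E|a-a'|\le\rho^r$.

The function $g(t)=t\ln(e/t)$ is concave and increasing on $[0,1]$, and $|H_2(s)-H_2(t)|\le H_2(|s-t|)\le g(|s-t|)$. Hence

$$I(u_i;\mathbf u_\partial\mid\mathbf z_S)=\mathbb E[H_2(\bar a)-H_2(a)]\le g(\rho^r).$$

Combining this with (5) and (3) proves the theorem. ∎

## C. Proof of Theorem 3

**Sketch of proof.** Parity relations make the entropy of the labels small. On an expander, however, every relation involving few effects involves many roots, and the noise probably erases one of them. A parent set of small linear size then says almost nothing about its child.

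**Details.**

**Lemma 2.** *Let $L\ge8$, $d\ge1$ and $\alpha=1/(16ed2^L)$. For every integer $M\ge2/\alpha$, there is a bipartite graph with $LM$ roots of degree $d$ and $dM$ effects of degree $L$ that has the following property. For every set $T$ of at most $\alpha M$ effects, at least $L|T|/2$ roots have exactly one neighbor in $T$.*

*Proof.* Split the roots into $L$ blocks of size $M$, and give each root $d$ slots. Independently in each block, match the effects to the slots uniformly at random.

Fix $T$ of size $t\le\alpha M$ and expose its $Lt$ edges one at a time. Each edge hits a previously hit root with conditional probability at most $dt/(dM-t)\le2t/M$. If there are at most $Lt/4$ such repeats, then at least $Lt/2$ roots are hit exactly once.

More than $Lt/4$ repeats occur with probability at most $2^{Lt}(2t/M)^{Lt/4}\le2^{Lt}(2t/M)^{2t}$. The total failure probability is thus at most

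$$\sum_{1\le t\le\alpha M}(edM/t)^t\,2^{Lt}(2t/M)^{2t}\le\sum_{t\ge1}4^{-t}<1.\qquad∎$$

Give the roots independent uniform labels $x_j$. Give each effect $c$ the label $y_c$ equal to the product of its neighbors' labels. This is a $dL$-network on $n=(L+d)M$ nodes, and every label is uniform.

**Lemma 3.** *Let $R$ be a random set of roots, independent of $\mathbf x$, with $\Pr(J\subseteq R)\le\beta^{|J|}$ for every set $J$ of roots. Suppose that $eLd\beta^{L/4}\le1/2$, and put $\delta=2d\beta^{L/4}$. Let $i$ be a node, and let $W$ be a set of at most $\alpha M-1$ effects not containing $i$. Then*

$$I\big(u_i;\,R,\mathbf x_{R\setminus\{i\}},\mathbf y_W\big)\le\delta\ln2.$$

*Proof.* Fix $R$. By linear algebra over $\mathbb F_2$, the label $u_i$ is independent of the observed labels unless it is a product of some of them. It suffices to show that the latter happens with probability at most $\delta$.

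For a set $T$ of effects, let $\mathrm{odd}(T)$ be the roots with an odd number of neighbors in $T$. If $u_i$ is such a product, there is a nonempty set of effects $T\subseteq W\cup\{i\}$ with

$$i\in T\cup\mathrm{odd}(T),\qquad\mathrm{odd}(T)\setminus\{i\}\subseteq R.$$

Join two effects when they share a root. Different components of $T$ have disjoint neighborhoods, so we may take $T$ connected and containing $i$ or a child of $i$.

In a graph of maximum degree at most $s$, at most $(es)^{t-1}$ connected sets of size $t$ contain a given vertex [19]. There are consequently at most $d(eLd)^{t-1}$ candidates of size $t$. By Lemma 2, each has $|\mathrm{odd}(T)\setminus\{i\}|\ge Lt/2-1\ge Lt/4$. A union bound gives

$$\sum_{t\ge1}d(eLd)^{t-1}\beta^{Lt/4}\le\delta.\qquad∎$$

The densities $\phi_+$ and $\phi_-$ have a common part of mass $2p$. We can thus generate the code of each root by first tossing an independent coin. With probability $2p$, the code is drawn from a law that does not depend on the label. Otherwise, the root is *revealed* and the code is drawn using its label.

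Let $R$ be the set of revealed roots, so that we may take $\beta=1-2p$. Suppose that $i\notin S$ and $|S|\le\alpha M-1$, and let $W$ be the effects in $S$. Then $\mathbf z_S$ can be generated from $(R,\mathbf x_{R\setminus\{i\}},\mathbf y_W)$ and fresh randomness. Whenever $eLd\beta^{L/4}\le1/2$, Lemma 3 gives

$$I(z_i;\mathbf z_S)\le I(u_i;\mathbf z_S)\le\delta\ln2.$$

Fix $\theta>0$, and let $G$ have at most $\theta\alpha n^2/(2(L+d))$ edges. This is at most $\theta n(\alpha M-1)$, so at most $\theta n$ nodes have more than $\alpha M-1$ parents. For these nodes, use $I(z_i;\mathbf z_{\mathrm{pa}(i)})\le\ln2$. Since $I(\mathbf u;\mathbf z)\le LM\ln2$, equation (4) yields

$$\frac{\Delta(G)}n\ge C-\Big(\delta+\theta+\frac L{L+d}\Big)\ln2.\tag{6}$$

*Part 2.* Take $d=\lambda L$ for a large integer $\lambda$, then take $L$ large and $\theta$ small. The hypothesis of Lemma 3 holds, and the bracket in (6) is as small as desired.

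*Part 1.* Put $s=\ln(1/p)$ and $\eta=H_2(p)/\ln2$. Choose

$$L=\lceil4s/p\rceil,\qquad d=\lceil4\eta L\rceil,\qquad\theta=\eta/2.$$

As $\sigma\to0$, we have $\eta\sim ps/\ln2$, $d=O(s^2)$ and $\beta^{L/4}\le e^{-pL/2}\le p^2$. For small $\sigma$, therefore,

$$eLd\beta^{L/4}=O(ps^3)\le\tfrac12,\qquad\delta=O(p^2s^2)\le\eta/2,\qquad\frac d{L+d}\ge3\eta.$$

Using $C\ge(1-\eta)\ln2$ in (6) gives $\Delta(G)\ge n\eta\ln2$.

Finally, $p\sim\sigma B/\sqrt{2\pi}$, so the blanket size satisfies $dL=O(s^3/p)=O(\sigma^{-7}e^{1/(2\sigma^2)})$. ∎

## D. Proof of Theorem 1

Here $B=D^{-\kappa}$. If $\kappa<1$, then $\sigma\le\sigma_0$ and $K_0\sigma^{-7}D^\kappa\le D$ for large $D$, so part 2 follows from Theorem 3. If $\kappa>1$, then $\rho^r\le k^{-(\kappa-1)}$, so the upper bound in part 1 follows from Theorem 2. It remains to prove the lower bound in part 1.

**Sketch of proof.** We place roots on the edges of a graph of large girth. Every order leaves many paths whose far end precedes a node without being its parent. When the codes along such a path are near zero, the parents leave the node's label uncertain, while the full set of predecessors nearly determines it.

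**Details.** Throughout, $\kappa>1$ and $r$ are fixed and $D$ is large. Put $m=\lfloor D/2\rfloor$ and $\ell=r+2$.

Finite $m$-regular graphs of arbitrarily large girth exist [20]. Take one with girth greater than $2\ell+2$, and let $N$ be its number of vertices. Put an independent uniform root on each edge. At each vertex $v$, put an effect $y_v$ equal to the product of the incident roots. This is a $D$-network with $n\le Nm$ nodes.

Let $F_v$ consist of the node $y_v$ and the edges at $v$. The labels are uniform on the solutions of

$$\prod_{j\in F_v}u_j=1\quad\text{for all }v.\tag{7}$$

Fix a DAG $G$ with at most $kn$ edges and a topological order. Let $i(v)$ be the last node of $F_v$, and let $\tau(v)$ be its position. Distinct vertices can have the same $i(v)$ only if it is the edge joining them.

*Step 1: Counting paths.* Call a path $(v_0,\dots,v_\ell)$ *early* if $\tau(v_t)<\tau(v_0)$ for all $t\ge1$.

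There are $Nm(m-1)^{2\ell}$ oriented paths with $2\ell+1$ edges. On each, $\tau$ is maximized at one vertex or, by the girth condition, at two consecutive vertices. At least $\ell$ of the other vertices lie on one side of the maximum. Each long path therefore contains an early path in one of its two directions.

A given early path lies in at most $2(\ell+2)(m-1)^{\ell+1}$ oriented long paths. Hence there are at least $N(m-1)^\ell/(2\ell+4)$ early paths.

Discard those with $y_{v_\ell}\in\mathrm{pa}(i(v_0))$. A path of length $\ell$ is determined by its endpoints, so each edge of $G$ discards at most two paths. The total discarded is at most $2kn\le ND^{r+1}$. Writing $\mathcal P_v$ for the remaining paths that start at $v$, we obtain for large $D$

$$\sum_v|\mathcal P_v|\ge\frac{N(m-1)^\ell}{4\ell+8}.\tag{8}$$

*Step 2: The parents leave the label uncertain.* Fix $v$, and write

$$i=i(v),\quad V=\mathrm{pre}(i),\quad S=\mathrm{pa}(i),\quad\mu_V=\mathbb E[u_i\mid\mathbf z_V],\quad\mu_S=\mathbb E[u_i\mid\mathbf z_S].$$

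For $\gamma\in\mathcal P_v$, let $A_\gamma$ consist of the edges of $\gamma$, together with $y_w$ if $i$ is an edge $vw$. In that case $\tau(w)\ge\tau(v)$, so $w$ is not on $\gamma$. Define

$$s=\frac{\sigma^2}{4\ell+4},\qquad E_\gamma=\{|z_j|\le s\text{ for all }j\in A_\gamma\},\qquad q=\Pr(|z_j|\le s).$$

The variables $u_jz_j$ are independent $\mathcal N(1,\sigma^2)$ variables and are independent of $\mathbf u$. Thus $\Pr(E_\gamma)\ge q^{\ell+1}$. Integrating $\phi_+$ over $[-s,s]$ gives $q=\Theta(\sigma B)=D^{-\kappa+o(1)}$.

The set $A_\gamma\cup\{i,y_{v_\ell}\}$ meets every $F_{v'}$ in an even number of nodes. Flipping its labels therefore preserves (7) and changes $u_i$. Neither $i$ nor $y_{v_\ell}$ lies in $S$. On $E_\gamma$, the flip consequently changes the log-likelihood of $\mathbf z_S$ by at most $2(\ell+1)s/\sigma^2=1/2$. It follows that

$$|\mu_S|\le\tanh(1/4)\le1/4\quad\text{on }E_\gamma.\tag{9}$$

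*Step 3: The predecessors nearly determine the label.* Multiply (7) over the vertices of $\gamma$. The edges of $\gamma$ cancel. Since $\gamma$ is early, this expresses $u_i$ as a product of at most $(\ell+1)(m+1)$ labels indexed by $V\setminus A_\gamma$.

Let $\hat u$ be the product of the signs of their codes. As $p\le B=D^{-\kappa}$, for large $D$ we have

$$\Pr(\hat u\ne u_i\mid E_\gamma)\le(\ell+1)(m+1)p\le1/16.$$

The event $E_\gamma$ is determined by $\mathbf z_V$ and at most one further magnitude $|z_j|$, which is independent of $(\mathbf u,\mathbf z_V)$. The error probability above is therefore at least $\mathbb E[(1-|\mu_V|)/2\mid E_\gamma]$. By Markov's inequality, the event $E'_\gamma=E_\gamma\cap\{|\mu_V|\ge3/4\}$ satisfies

$$\Pr(E'_\gamma)\ge\Pr(E_\gamma)/2.$$

*Step 4: Summation.* At most $m^t$ paths in $\mathcal P_v$ share exactly their first $\ell-t$ edges with $\gamma$. By the girth condition, their remaining $t$ edges are not in $\gamma$. Since $mq\to0$,

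$$\sum_{\gamma'\ne\gamma}\Pr(E_{\gamma'}\mid E_\gamma)\le\sum_{t=1}^{\ell}(mq)^t\le1/4.$$

Bonferroni's inequality now gives $\Pr(\bigcup_\gamma E'_\gamma)\ge|\mathcal P_v|q^{\ell+1}/4$.

On this union, (9) implies $|\mu_V-\mu_S|\ge1/2$. The laws of $z_i$ given $\mathbf z_V$ and given $\mathbf z_S$ then have total variation distance $(1-2p)|\mu_V-\mu_S|/2\ge1/8$. Pinsker's inequality yields

$$I(z_i;\mathbf z_V\mid\mathbf z_S)\ge|\mathcal P_v|q^{\ell+1}/128.$$

Each node is $i(v)$ for at most two vertices. By (3) and (8),

$$\frac{\Delta(G)}n\ge\frac{(m-1)^\ell q^{\ell+1}}{256(4\ell+8)m}=k^{-(\kappa-1)}D^{1-3\kappa+o(1)}.$$

For large $D$, this exceeds the claimed bound. ∎

## E. Proof of Theorem 4

**Sketch of proof.** We replace each parity in Appendix C by a large layer of gates in which exactly one gate differs from the rest. Private roots randomize the position of that gate, and the noise hides it.

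**Details.** For a sign vector $a$, let $\chi(a)$ be the product of its first $L$ coordinates.

**Lemma 4.** *Fix $\sigma,\zeta>0$ and an odd integer $L$. There is a finite logistic gadget with inputs $x\in\{\pm1\}^L$, private uniform roots and an output label $o$, with the following properties.*

1. *For every $x$, $\Pr(o\ne\chi(x)\mid x)\le\zeta$.*
2. *Let $\Lambda_x$ be the joint law, given $x$, of the codes of all non-input nodes. If $\chi(x)=\chi(x')$, then $\mathrm{TV}(\Lambda_x,\Lambda_{x'})\le\zeta$.*

*Proof.* Take private roots $s\in\{\pm1\}$ and $w\in\{\pm1\}^t$. Put $K=L+t$ and $v=(x,w)$. For each $a\in\{\pm1\}^K$, add a gate $g_a$ with logit $b\,(a\cdot v-(K-1)s)$. Give the output the logit $b\sum_a\chi(a)g_a$.

First let $b\to\infty$. The integer $a\cdot v-(K-1)s$ is odd, so every gate becomes deterministic. It equals $s$ if $a=sv$, and $-s$ otherwise. Since $\sum_a\chi(a)=0$ and $L$ is odd,

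$$\sum_a\chi(a)g_a=2s\chi(sv)=2\chi(x).$$

Hence $o=\chi(x)$ in the limit.

Condition on $s$ and on the codes of the private roots, whose joint law does not depend on $x$. Let $\pi$ be the posterior law of $w$. Relative to $\mathcal N(-s\mathbf1,\sigma^2\mathbf I)$, the gate codes $(z_a)$ have density

$$\sum_w\pi(w)Z_{s(x,w)},\qquad Z_a=e^{2sz_a/\sigma^2}.$$

Under the reference law, the $Z_a$ are independent, with mean $1$ and variance $e^{4/\sigma^2}-1$. The $\chi^2$-divergence is therefore $(e^{4/\sigma^2}-1)\sum_w\pi(w)^2$.

The posterior is a product of $t$ independent, identically distributed, nondegenerate Bernoulli laws. Thus $\mathbb E\sum_w\pi(w)^2=\nu^t$ for some $\nu=\nu(\sigma)<1$. The joint law of the private and gate codes is consequently within total variation $\frac12e^{2/\sigma^2}\nu^{t/2}$ of a law that does not depend on $x$. Given $x$, the output code is independent of these codes, and its law depends only on $\chi(x)$.

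Choose $t$ with $e^{2/\sigma^2}\nu^{t/2}<\zeta$. Both claims then hold strictly in the limit, and hence for some finite $b$. ∎

*Choice of constants.* Put $c_0=(\ln2-H_2(p))/2$ and $\beta=1-p$. Make the following choices in order.

1. Choose an integer $\lambda$ with $\lambda c_0\ge4\ln2$.
2. With $d=\lambda L$, choose an odd $L\ge9$ such that $eLd\beta^{L/4}\le1/2$ and $\delta\ln2\le c_0/2$, where $\delta=2d\beta^{L/4}$.
3. With $\omega=2^L\zeta$, choose $\zeta>0$ such that $(d\omega)^{1/(dL)}\le p$, $p+\zeta\le1/2$ and $H_2(p+\zeta)\le H_2(p)+c_0/2$.

Replace each effect $c$ in the graph of Lemma 2 by its own copy of the gadget. Keep the notation $\mathbf x$ for the shared roots and $y_c$ for the parity of the inputs of gadget $c$. Every blanket lies within at most $d$ gadgets and their inputs. The blanket sizes, the weights and the ratio $n/M$ are therefore bounded in terms of $\sigma$ alone.

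*Leakage.* By Lemma 4, the laws $\Lambda_x$ with a given parity have a common part of mass at least $1-\omega$. We can thus generate a gadget's codes using an independent coin. With probability $1-\omega$, only its parity is used. Otherwise, the gadget *leaks* and all its inputs are used.

Fix a gadget $c$. Let $R$ consist of the shared roots that are revealed by their own coins, as in Appendix C, or that feed a leaking gadget other than $c$.

Any set $J'$ of shared roots contains at least $|J'|/(dL)$ roots no two of which feed a common gadget. These roots feed leaking gadgets independently, each with probability at most $d\omega$. Hence

$$\Pr(J\subseteq R)\le\sum_{J'\subseteq J}(1-2p)^{|J\setminus J'|}(d\omega)^{|J'|/(dL)}\le\beta^{|J|}.$$

Let $S_c$ be the nodes outside gadget $c$ that are parents, in $G$, of nodes inside it. Call $c$ *light* if $|S_c|\le\alpha M-1$. Let $W$ be the gadgets that meet $S_c$. The vector $\mathbf z_{S_c}$ can be generated from $(R,\mathbf x_R,\mathbf y_W)$, drawing the coins from their conditional law given $R$. If $c$ is light, Lemma 3 therefore gives

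$$H(y_c\mid\mathbf z_{S_c})\ge(1-\delta)\ln2.$$

Write $\mathbf z_c$ for the codes of gadget $c$. The sign of its output code predicts $y_c$ with error at most $p+\zeta$. For light $c$, Fano's inequality gives

$$I(\mathbf x;\mathbf z_c\mid\mathbf z_{S_c})\ge H(y_c\mid\mathbf z_{S_c})-H(y_c\mid\mathbf z_c)\ge(1-\delta)\ln2-H_2(p+\zeta)\ge c_0.\tag{10}$$

*The gap.* The chain rule, applied in the order of $G$, gives

$$\sum_{i\in c}h(z_i\mid\mathbf z_{\mathrm{pa}(i)})\ge h(\mathbf z_c\mid\mathbf z_{S_c}).$$

Given $\mathbf x$, the blocks $\mathbf z_c$ and the codes of the shared roots are mutually independent. For a shared root $j$, this implies $h(z_j\mid\mathbf z_{\mathrm{pa}(j)})\ge h(z_j\mid\mathbf x)$. It also implies

$$h(\mathbf z)=I(\mathbf x;\mathbf z)+\sum_jh(z_j\mid\mathbf x)+\sum_ch(\mathbf z_c\mid\mathbf x),$$

where $j$ ranges over the shared roots. Substituting into (3), we obtain

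$$\Delta(G)\ge\sum_cI(\mathbf x;\mathbf z_c\mid\mathbf z_{S_c})-LM\ln2.$$

If $G$ has at most $dM(\alpha M-1)/2$ edges, then at least half of the $dM$ gadgets are light. By (10),

$$\Delta(G)\ge\lambda LMc_0/2-LM\ln2\ge LM\ln2.$$

Since $n$ is a fixed multiple of $M$, this proves the theorem. ∎
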